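# A short proof of the linear lower bound for affinely constrained optimization under metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a known lower bound for linear-span primal-dual methods on affinely constrained convex problems. For every strong convexity constant $\mu\ge0$, metric subregularity constant $\kappa>0$ and starting point, there is a problem in dimension $n$ on which the relative primal error after $k\le n/2$ steps is at least $\big(\kappa/(\kappa+\sqrt{\mu\kappa+1})\big)^k$. The constraints are placed on a cycle. From a zero start, the $k$-th iterate is then orthogonal to the solution rotated by $k$ places, and the bound follows from the Cauchy–Schwarz inequality. The proof computes no eigenvalue and sums no series.

## 1 Introduction

### 1.1 Context, motivation, objectives, and contributions

Large problems of the form

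$$
\min_x f(x)\quad\text{subject to}\quad Mx=b,
$$

with $f$ smooth and convex, are often solved using only gradients of $f$ and products with $M$ and $M^\top$. Such methods can converge linearly without strong convexity when the gradient of the Lagrangian is metrically subregular. This leads to a question:

> *How fast can such a method be, given the constant $\kappa$ of metric subregularity?*

The source of this note, cited as [Report], gives a lower bound in its Theorem 6. Let $\mu\ge0$ be the strong convexity constant of $f$, and put

$$
\rho=\frac{\sqrt{\mu\kappa+1}}{\kappa},\qquad q=\frac1{1+\rho}=\frac{\kappa}{\kappa+\sqrt{\mu\kappa+1}}. \tag{1.1}
$$

For fixed $\mu$, prescribing $\rho>0$ is equivalent to prescribing $\kappa>0$. In the explicit form reached in its proof, the theorem provides a problem in dimension $n$ on which every linear-span method satisfies

$$
\|x^{(k)}-x^*\|\ge\sqrt{1-q^n}\;q^k\,\|x^{(0)}-x^*\|,\qquad 1\le k\le\tfrac12(n-1). \tag{1.2}
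$$

Our contribution is a simpler proof. The usual argument sums the squares of the coordinates of $x^*$ that the method has not reached, and then corrects for the finite dimension. We replace this by one inner product. The resulting Theorem 1 contains (1.2) and removes the factor $\sqrt{1-q^n}$.

Section 2 describes the problems, the methods and earlier work. The whole proof is in Sections 3.1–3.3, and Section 3.4 compares it with other proofs.

### 1.2 Preliminaries

The primal space $\mathcal X$ and the dual space $\mathcal Y$ are Euclidean, and $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. In our construction both have dimension $n$. Coordinates are numbered $0,\dots,n-1$, and **indices are read modulo $n$**. The cyclic shift $S$ acts on the standard basis by $Se_i=e_{i+1}$, so it is an orthogonal matrix. Inequalities between vectors are entrywise.

## 2 Problem formulation and related work

### 2.1 Metric subregularity

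The Lagrangian $\mathcal L(x,y)=f(x)+\langle y,Mx-b\rangle$ has gradient

$$
\nabla\mathcal L(x,y)=\big(\nabla f(x)+M^\top y,\;Mx-b\big).
$$

We only need the case in which this map has a unique zero $z^*=(x^*,y^*)$.

**Definition 1 (Metric subregularity).** The map $\nabla\mathcal L$ is globally metrically subregular with constant $\kappa$ if

$$
\|z-z^*\|\le\kappa\,\|\nabla\mathcal L(z)\|\qquad\text{for all }z\in\mathcal X\times\mathcal Y.
$$

### 2.2 The class of algorithms

**Assumption 1 (Linear span).** For each $k\ge1$, the iterates satisfy

$$
\begin{aligned}
y^{(k)}&\in\operatorname{span}\big\{y^{(0)},\,b,\,Mx^{(0)},\dots,Mx^{(k-1)}\big\},\\
x^{(k)}&\in x^{(0)}+\operatorname{span}\big\{\nabla f(x^{(0)}),\dots,\nabla f(x^{(k-1)}),\,M^\top y^{(0)},\dots,M^\top y^{(k)}\big\}.
\end{aligned}
$$

This is implied by the span conditions of [Report, Assumption 3], and it admits more methods. The primal step may already use the new dual point $y^{(k)}$. The dual step may use $b$, which is missing from the conditions printed there, although primal-dual methods need it.

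### 2.3 Lower complexity bounds literature

**Chain constructions.** A geometric solution, together with supports that grow by a bounded amount per step, is the classical device of [Nesterov 2018, Section 2.1.4]. It has been adapted to saddle-point problems several times:

- [Hinder and Lubin 2020, Theorem 5] treat bilinear problems through the square root of a tridiagonal operator.
- [Ibrahim et al. 2020] use bidiagonal Toeplitz operators on $\ell^2$.
- [Zhang, Hong, and Zhang 2019] work in finite dimension and control the error of an approximate geometric solution.
- For affine constraints, [Salim et al. 2022] use a reduction from decentralized optimization, and [Li and Grigas 2026] bound the dual error on explicit finite instances.

Linear lower bounds in terms of the singular values of $M$ are therefore well known. The closest work is [Report]. Our matrix is its bidiagonal matrix with one corner entry added, and the identity in Lemma 1 is a quadratic-form version of its eigenvalue relation (4.26).

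**Polynomial constructions.** Sharp bounds for linear systems come from Chebyshev approximation [Nemirovsky 1992]. The recent short proof in [Shamir 2026], which also covers randomized methods, applies Cauchy–Schwarz to a functional that vanishes on the relevant low-degree polynomials. That functional comes from a characterization of best uniform approximation. Our rotated solution plays the same role and is written down directly.

**Cycles.** The Laplacian of a cycle is a familiar hard example for gradient methods [Hardt 2014]. For fixed-point iterations, where no transpose is available, [Park and Ryu 2022] use a shift closed by a signed corner entry and a projection onto a single geometric vector. We have not seen the orthogonality to a rotated solution, (3.5) below, used for the present problem.

## 3 Lower bound analysis

Fix $n\ge2$, $\mu\ge0$, $\kappa>0$ and a starting point $(x^{(0)},y^{(0)})$. Define $\rho$ and $q$ by (1.1).

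### 3.1 Problem with cyclic constraints $Mx=b$

The vector $v=(1,q,\dots,q^{n-1})$ satisfies

$$
v-qSv=(1-q^n)\,e_0\ \ge\ 0. \tag{3.1}
$$

Choose orthonormal coordinates in $\mathcal X$, and separately in $\mathcal Y$, such that $x^{(0)}$ is a multiple of $v$ and $y^{(0)}$ is a multiple of $e_0$. Definition 1 and Assumption 1 do not depend on this choice, and for a zero start any coordinates will do. Define

$$
M=(1+\rho)I-S,\qquad x^*=x^{(0)}+v,\qquad b=Mx^*,\qquad f(x)=\frac\mu2\|x-x^{(0)}\|^2. \tag{3.2}
$$

Since $S$ is orthogonal, the triangle inequality gives

$$
\|Mx\|\ge\rho\|x\|,\qquad\|M^\top y\|\ge\rho\|y\|,\qquad\|M\|\le\rho+2. \tag{3.3}
$$

So $x^*$ is the only feasible point, and hence the solution. By (3.1), $Mv=q^{-1}(v-qSv)$ is a multiple of $e_0$. Therefore $Mx^{(0)}$ and $b$ are multiples of $e_0$ too.

### 3.2 The constant of metric subregularity

**Lemma 1.** *For the problem (3.2), $\nabla\mathcal L$ has a unique zero and is globally metrically subregular with constant $\kappa$.*

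*Proof.* The map $\nabla\mathcal L$ is affine, with linear part $B(x,y)=(\mu x+M^\top y,\,Mx)$. For a unit vector $u=(x,y)$, Cauchy–Schwarz, (3.3) and (1.1) give

$$
\begin{aligned}
\|Bu\|^2+\mu\|Bu\|&\ge\langle Bu,\,Bu-\mu u\rangle\\
&=\langle\mu x+M^\top y,\,M^\top y\rangle+\langle Mx,\,Mx-\mu y\rangle\\
&=\|M^\top y\|^2+\|Mx\|^2\ \ge\ \rho^2=\kappa^{-2}+\mu\kappa^{-1}.
\end{aligned}
$$

As $t^2+\mu t$ is strictly increasing for $t\ge0$, we get $\|Bu\|\ge\kappa^{-1}$. Thus $B$ is invertible, $\nabla\mathcal L$ has a unique zero $z^*$, and $\|\nabla\mathcal L(z)\|=\|B(z-z^*)\|\ge\kappa^{-1}\|z-z^*\|$. ∎

### 3.3 Complexity lower bound

**Theorem 1 (Lower bound).** *Let $n\ge2$, $\mu\ge0$, $\kappa>0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$. There is an affinely constrained convex problem, with $\nabla^2f=\mu I$ and $\|M\|\le\rho+2$, whose Lagrangian gradient is globally metrically subregular with constant $\kappa$, and on which every method satisfying Assumption 1 from this starting point has*

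$$
\|x^{(k)}-x^*\|\ \ge\ \left(\frac{\kappa}{\kappa+\sqrt{\mu\kappa+1}}\right)^{k}\|x^{(0)}-x^*\|\ >\ 0\qquad\text{for all }0\le k\le\frac n2.
$$

*Proof.* Take the problem (3.2). By (3.3) and Lemma 1, only the error bound remains to be shown.

Let $E_k=\operatorname{span}\{e_i:-k<i<k\}$, with $E_0=\{0\}$. We first show by induction that

$$
x^{(k)}-x^{(0)}\in M^\top E_k. \tag{3.4}
$$

This is clear for $k=0$. Let $k\ge1$ and suppose it holds for all $\ell<k$. The matrix $MM^\top$ is a linear combination of $I$, $S$ and $S^{-1}$, so it maps $E_{k-1}$ into $E_k$. Since $y^{(0)}$, $b$ and $Mx^{(0)}$ are multiples of $e_0$, the space $E_k$ contains all $Mx^{(\ell)}$ with $\ell<k$, and hence $y^{(0)},\dots,y^{(k)}$. Also $\nabla f(x^{(\ell)})=\mu(x^{(\ell)}-x^{(0)})\in M^\top E_k$ for $\ell<k$. Assumption 1 now gives (3.4).

Let $2k\le n$, and rotate $v$ by $k$ places: $w=S^kv$. Then $Mw=S^kMv$ is a multiple of $e_k$. It is orthogonal to $E_k$, because $0<k-i<n$ whenever $-k<i<k$. Hence $w$ is orthogonal to $M^\top E_k$, and (3.4) gives

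$$
\langle x^{(k)}-x^{(0)},\,w\rangle=0. \tag{3.5}
$$

Iterating (3.1) gives $v\ge qSv\ge\dots\ge q^kw\ge0$. Therefore

$$
\|x^*-x^{(k)}\|\,\|w\|\ \ge\ \langle x^*-x^{(k)},\,w\rangle\ =\ \langle v,w\rangle\ \ge\ q^k\|w\|^2.
$$

Divide by $\|w\|=\|v\|=\|x^*-x^{(0)}\|>0$. ∎

### 3.4 Comparisons and discussion

Nothing in this section is needed for the proof.

**Strength of the statement.** Theorem 1 covers all the parameters of [Report, Theorem 6], including $\mu=0$ and arbitrary starting points. It uses the same dimension, and one problem serves all admissible $k$. The instance in [Report] has $\nabla^2f=\mu I$ and $\|M\|\le\rho+2$. We keep both restrictions, so the simplification does not come from admitting a wider class of problems.

**What has been removed.** The table lists only the steps that the original proof needs.

| Task | [Report] | This note |
|---|---|---|
| Bound $M$ from below | Entries of $M^\top M$ and Gershgorin's theorem | Triangle inequality |
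| Obtain $\kappa$ | Block determinant, spectral theorem, two branches of eigenvalues | One inner-product identity |
| Locate the iterates | Induction on supports | Induction (3.4) |
| Bound the error | Two geometric sums and a truncation estimate | Inner product with $S^kv$ |

The last row also separates this proof from the usual chain arguments. On a finite path, the end truncates the geometric solution, so one passes to $\ell^2$, accepts an error term, or adjusts the boundary data. On the cycle, the shift preserves norms and commutes with $M$. The only boundary term is the right side of (3.1), and its sign helps. Unlike the polynomial arguments, the proof uses no approximation theory.

**The constant $\kappa$ is exact.** The all-ones vector satisfies $M\mathbf 1=M^\top\mathbf 1=\rho\mathbf 1$. Since $\kappa\rho^2=\mu+\kappa^{-1}$, the vector $u=(\mathbf 1,-\kappa\rho\mathbf 1)$ has $Bu=-u/\kappa$. So no smaller constant of metric subregularity is valid for (3.2), even locally.

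**The argument is sharp under Assumption 1.** Suppose $n=2k$, and let $a=(1,q,\dots,q^{k-1})$. Then $v=(a,q^ka)$ and $w=(q^ka,a)$. Evaluating $\langle v,w\rangle$ exactly in the last step of the proof gives

$$
\|x^{(k)}-x^*\|\ \ge\ \frac{2q^k}{1+q^{2k}}\,\|x^{(0)}-x^*\|.
$$

The reverse inequality is the classical guarantee for the Chebyshev iteration on $M^\top Mx=M^\top b$, valid for every square $M$ with singular values in $[\rho,\rho+2]$ ([Golub and Varga 1961]; see also [Salim et al. 2022, (12)]). That iteration satisfies Assumption 1 with $y^{(\ell)}=Mx^{(\ell-1)}-b$ for $\ell\ge1$. The test vector thus recovers the known exact worst case for these matrices. We do not claim sharpness for the narrower class of methods in [Report].

## 4 Conclusions

Closing the chain of constraints into a cycle reduces the lower bound of [Report] to a support induction and two applications of Cauchy–Schwarz. The dimension-dependent factor disappears, and the prescribed $\kappa$ is the exact constant of the hard problem. As in the original theorem, the result concerns linear-span methods run for at most half as many steps as the dimension.

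## Bibliography

Golub, G. H. and R. S. Varga (1961). "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods". *Numerische Mathematik* 3.

Hardt, M. (2014). "Robustness versus acceleration". Blog post, *Moody Rd*.

Hinder, O. and M. Lubin (2020). "A generic adaptive restart scheme with applications to saddle point algorithms". arXiv:2006.08484.

Ibrahim, A., W. Azizian, G. Gidel, and I. Mitliagkas (2020). "Linear lower bounds and conditioning of differentiable games". *ICML*. arXiv:1906.07300.

Li, M. and P. Grigas (2026). "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling". arXiv:2602.23727.

Nemirovsky, A. S. (1992). "Information-based complexity of linear operator equations". *Journal of Complexity* 8, pp. 153–175.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

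Park, J. and E. K. Ryu (2022). "Exact optimal accelerated complexity for fixed-point iterations". *ICML*.

[Report] The source report on complexity bounds for affinely constrained convex optimization under metric subregularity, Chapter 4, "Lower bound analysis". The copy consulted shows neither author nor title.

Salim, A., L. Condat, D. Kovalev, and P. Richtárik (2022). "An optimal algorithm for strongly convex minimization under affine constraints". *AISTATS*. arXiv:2102.11079.

Shamir, O. (2026). "A simple complexity lower bound for solving $Ax=b$". arXiv:2609.10874.

Zhang, J., M. Hong, and S. Zhang (2019). "On lower iteration complexity bounds for the saddle point problems". arXiv:1912.07481.
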